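# Sharp rates for monotone TMSSOR and multi-sweep methods for singular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The triple-parameter modified SSOR (TMSSOR) method has the same optimal semi-convergence factor as the two-parameter GSOR method. We show that the number of parameters does matter once the error is required never to increase. Let the leading block $A$ and the preconditioner $Q$ be symmetric positive definite, with exact solves, and let $\kappa$ be the ratio of the given bounds for the nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$. If a stationary method of $p$ block sweeps, $2\le p\le\sqrt\kappa$, is nonexpansive in some norm independent of $B$, then its worst-case factor is at least $1-136\,p\,\kappa^{-p/(2p-2)}$. Apart from the constant, this bound is attained whenever $\kappa\ge256^{p-1}$. For weighted energy norms and fixed $p\ge3$ we find the exact constant as $\kappa\to\infty$. In these norms the best nonexpansive TMSSOR method has factor $1-(2+o(1))(3/\kappa)^{3/4}$, and explicit parameters achieve this. Nonexpansive GSOR and GMSSOR methods cannot do better than $1-O(1/\kappa)$.

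**Keywords** Singular saddle point problems · TMSSOR method · Monotone semi-convergence · Lower bounds

**Mathematics Subject Classification** 65F10 · 15A60 · 41A17

## 1 Introduction

Consider the consistent singular saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1.1}$$

where $A\in R^{m\times m}$ is symmetric positive definite, $B\in R^{m\times n}$ is rank-deficient, and $m\ge n\ge2$. Fix a symmetric positive definite $Q\in R^{n\times n}$ and numbers $0<\mu_{min}<\mu_{max}$, and put $\kappa=\mu_{max}/\mu_{min}$. We call a rank-deficient $B\neq0$ *admissible* if the nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$ lie in $[\mu_{min},\mu_{max}]$.

Relaxation methods for (1.1) have been given more and more parameters. Golub et al. [8] introduced the SOR-like method. Bai et al. [1] added a second parameter and found the optimal factor

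$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\tag{1.2}$$

of the resulting GSOR method, and Zheng et al. [19] treated the singular case. Symmetric variants include the MSSOR, GSSOR and GMSSOR methods [4, 17, 20]. Saberi Najafi and Edalatpanah [14] proposed the TMSSOR method, with parameters $\alpha,\beta,\omega$. Li and Zhang [9] proved its semi-convergence and computed locally optimal parameters. They obtained (1.2) again, and concluded that the cheaper GSOR method is preferable. The five-parameter method of Louka and Missirlis [10] and the four-parameter method of Wang and Huang [16] also have the factor (1.2). Sarlette [15] showed that additional memory does not help for spectra in an interval either.

These comparisons use eigenvalues only. The norms of SOR matrices for positive definite systems are treated by Young [18], and the growth of the error in the related heavy ball method is studied in [5]. To our knowledge, it has not been determined how fast a relaxation method for (1.1) can be if its error may not grow.

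We call a method *monotone* in a norm on $R^{m+n}$ if its iteration matrix $T$ satisfies $\|T\|\le1$ for every admissible $B$. Then no iteration increases the distance to any solution. The norm may depend on $A$, $Q$, $\mu_{min}$, $\mu_{max}$ and the parameters, but not on $B$. Some such restriction is needed, since every semi-convergent matrix is nonexpansive in a norm built from that matrix. The natural examples are the *energy norms*

$$\|(x,y)\|_c^2=x^TAx+c\,y^TQy,\qquad c>0.$$

In this paper we determine the best worst-case factor $\nu$ of monotone methods. In energy norms, as $\kappa\to\infty$, the results are as follows.

| Method | Largest possible $1-\nu$ |
|---|---|
| GSOR | $O(1/\kappa)$ |
| MSSOR, GSSOR, GMSSOR, TMSSOR with $\beta=1$ | $O(1/\kappa)$ |
| TMSSOR | $\sim2(3/\kappa)^{3/4}$ |
| $p$ sweeps, $p\ge3$ fixed and odd | $\sim2\left(\sqrt\kappa\tan\frac{\pi}{2p}\right)^{-p/(p-1)}$ |
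| $p$ sweeps, $p\ge4$ fixed and even | $\sim2\left(\sqrt\kappa\sin\frac{\pi}{2p}\right)^{-p/(p-1)}$ |

So the parameter $\beta$, which does not improve (1.2), improves the monotone rate by a factor of order at least $\kappa^{1/4}$. Each further sweep improves the exponent again. The exponents for GSOR, TMSSOR and $p$ sweeps cannot be improved by any other norm independent of $B$.

Our general construction uses Darlington's synthesis of ladder filters [6], and the constants come from the Chebyshev and Butterworth [3] polynomials. Blanes et al. [2] used related factorizations of polynomial matrices into shears to design splitting integrators. These tools are classical; what we add is the solution of the extremal problem above.

Sect. 2 reduces the methods to $2\times2$ polynomial matrices. Sect. 3 proves the lower bounds, and Sect. 4 constructs monotone methods. The exact constants are found in Sect. 5. An example and conclusions follow in Sects. 6 and 7.

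## 2 The TMSSOR method and the $p$-sweep methods

An *$x$-sweep* with parameter $a$ and a *$y$-sweep* with parameter $\tau$ are the updates

$$x\leftarrow x+aA^{-1}(b-Ax-By),\qquad y\leftarrow y+\tau Q^{-1}(B^Tx-q).$$

One iteration of a *$p$-sweep method* is a fixed list of at most $p$ sweeps, in any order and with arbitrary real parameters. Monotonicity refers to complete iterations. The GSOR method has $p=2$.

By [9, (2.4), (2.5)], a TMSSOR iteration consists of an $x$-sweep, two $y$-sweeps with parameters $\omega/(1-\alpha\omega)$ and $\omega/(1-\omega+\alpha\omega)$, and another $x$-sweep. The two $y$-sweeps merge. Hence TMSSOR is a 3-sweep method, with successive parameters

$$a_1=\frac\omega\beta,\qquad\tau=\frac{\omega(2-\omega)}{(1-\alpha\omega)(1-\omega+\alpha\omega)},\qquad a_2=\frac{\omega}{\beta+\omega-\beta\omega}.\tag{2.1}$$

If $\beta=1$, then $a_1=a_2$. The MSSOR, GSSOR and GMSSOR methods also have this form with $a_1=a_2$.

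Take a singular value decomposition $A^{-1/2}BQ^{-1/2}=U\Sigma V^T$. In the coordinates $U^TA^{1/2}x$ and $\sqrt c\,V^TQ^{1/2}y$, the norm $\|\cdot\|_c$ is Euclidean. Write a nonzero singular value as $t\sqrt{\mu_{max}}$, so that $t\in\mathcal I=[\kappa^{-1/2},1]$, and put $r=\sqrt{\mu_{max}/c}$. On the corresponding pair of coordinates, the two sweeps multiply the error by

$$\begin{pmatrix}1-a&-art\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\c\tau rt&1\end{pmatrix}.\tag{2.2}$$

The product $G(t)$ of these matrices over one iteration is the *symbol* of the method. It has degree at most $p$, and $g=\det G(t)$ is constant. With $J=\mathrm{diag}(1,-1)$, we have

$$G(0)=\mathrm{diag}(g,1),\qquad G(-t)=JG(t)J.\tag{2.3}$$

Changing $c$ is the same as conjugating $G$ by a positive diagonal matrix.

The iteration matrix is a direct sum of blocks $G(t)$, scalar blocks $g$, and the identity on the null space of (1.1). Let $\rho$ denote the spectral radius and define

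$$\nu=\max_{t\in\mathcal I}\rho(G(t)).$$

Notice that $|g|\le\nu^2$. If $\nu<1$, the method is semi-convergent for every admissible $B$, and $\nu$ is its largest pseudo-spectral radius. If $\nu\ge1$, it fails for some admissible $B$. The method is monotone in $\|\cdot\|_c$ if and only if $\|G(t)\|_2\le1$ on $\mathcal I$.

For three sweeps with parameters $a_1,\tau,a_2$, put $s=rt$, $f=c\tau$, $g_1=1-a_1$ and $d=1-g$, where $g=g_1(1-a_2)$. Then

$$G=\begin{pmatrix}g-fg_1a_2s^2&-ds+fa_1a_2s^3\\fg_1s&1-fa_1s^2\end{pmatrix},\qquad\operatorname{tr}G=1+g-dfs^2.\tag{2.4}$$

**Remark 2.1** The trace and determinant in (2.4) are those of GSOR with parameters $d$ and $\tau$. By the optimality result of [1], the local optimum (1.2) found in [9] is therefore global. Any benefit of the third parameter must lie outside the spectrum.

When $0<g<1$, we write $g=e^{-2\gamma}$ and $\varepsilon=\sinh\gamma$, and we define

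$$E=\tfrac12e^\gamma\left[G_{11}+G_{22}+\mathrm i(G_{21}-G_{12})\right],\qquad H=\tfrac12e^\gamma\left[G_{11}-G_{22}+\mathrm i(G_{21}+G_{12})\right].\tag{2.5}$$

By (2.3), these are polynomials in $\mathrm it$ with real coefficients, and $E(0)=\cosh\gamma$, $H(0)=-\varepsilon$. In particular, $|H(t)|^2$ is a polynomial of degree at most $p$ in $t^2$ for real $t$.

**Lemma 2.1** *Let $0<g<1$ and let $t$ be real. Then $|E|^2=1+|H|^2$, and*

$$\|G\|_2=\exp(\operatorname{arsinh}|H|-\gamma),\qquad\rho(G)=\exp(\operatorname{arcosh}\max\{1,|\operatorname{Re}E|\}-\gamma).$$

*Hence $\|G\|_2\le1$ if and only if $|H|\le\varepsilon$, that is,*

$$(G_{11}-G_{22})^2+(G_{12}+G_{21})^2\le(1-g)^2.\tag{2.6}$$

*Criterion (2.6) is also valid for $g=0$.*

*Proof* The matrix $e^\gamma G$ has determinant $|E|^2-|H|^2=1$ and squared Frobenius norm $2|E|^2+2|H|^2$. Its singular values are therefore $|E|\pm|H|$. Its trace is $2\operatorname{Re}E$, which gives the spectral radius. If $g=0$, the left side of (2.6) equals $\|G\|_F^2=\|G\|_2^2$. □

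## 3 The lower bounds for monotone methods

By (2.3), $\Theta(u)=\operatorname{tr}G(\sqrt u)$ is a polynomial of degree at most $p/2$. Denote

$$\delta=1-\nu,\qquad\Delta=\det\left(I-G(\kappa^{-1/2})\right)=\Theta(0)-\Theta(1/\kappa),$$

and put $\eta=1-\sqrt g$ when $g\ge0$.

**Lemma 3.1** *Let $\nu<1$.*

*(a) If $g\le0$, then $\delta\le\Delta$. If $g\ge0$, then $\delta\le\eta$ and $\delta\eta\le\Delta$.*

*(b) Let $p^2\le\kappa$. If $R\ge1$ and $|\Theta|\le M$ on $[1/\kappa,R]$, then $\Delta\le Mp^2/(\kappa R)$. In particular, $\Delta\le2p^2/\kappa$.*

*Proof* (a) Let $\lambda_1,\lambda_2$ be the eigenvalues of $G(\kappa^{-1/2})$. Then $\Delta=|1-\lambda_1||1-\lambda_2|$, and each factor is at least $\delta$. If $g\le0$, one eigenvalue is real and nonpositive. If $g\ge0$, one eigenvalue has modulus at most $\sqrt g$, and $\sqrt g\le\nu$.

(b) Let $M'$ be the maximum of $|\Theta|$ on $[0,R]$. Markov's inequality [12] gives $|\Theta'|\le2(p/2)^2M'/R$ there. So $\Theta$ varies by at most $p^2M'/(2\kappa R)\le M'/2$ on $[0,1/\kappa]$. Thus $M'\le2M$, and the first bound follows. For the second, take $R=1$ and $M=2$. □

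**Theorem 3.1** *Let $2\le p\le\sqrt\kappa$. If a $p$-sweep method is monotone in some norm, then*

$$1-\nu\le68\left(\frac{p^2}{\kappa}\right)^{\frac p{2p-2}}\le136\,p\,\kappa^{-\frac p{2p-2}}.\tag{3.1}$$

*Proof* The second inequality follows from $p^{1/(p-1)}\le2$. For the first we may assume $\nu<1$, so that $g<1$. Notice that $p/(2p-2)\le1$.

*Case 1* Let $g\le9/16$. Lemma 3.1 gives $\delta\le8p^2/\kappa$, which implies (3.1).

*Case 2* Let $g>9/16$, so that $\eta<1/4$. We first replace the given norm by an energy norm, using the classical ellipse of inertia (see [11]).

For $|t|\in\mathcal I$, the rank-one matrix $B=t\sqrt{\mu_{max}}\,A^{1/2}e_1e_1^TQ^{1/2}$ is admissible. The corresponding iteration matrices have a common invariant plane, on which they act as $G(t)$. Let $K_0$ be the unit ball of the given norm in this plane, and let $K=K_0\cap JK_0$. By (2.3), $G(t)K\subseteq K$ for $t\in\mathcal I$.

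The matrix $W=\int_Kzz^T\,dz$ is positive definite, and it is diagonal because $JK=K$. Moreover,

$$g\,G(t)WG(t)^T=\int_{G(t)K}zz^T\,dz\preceq W.$$

Thus $\|W^{-1/2}G(t)W^{1/2}\|_2\le e^\gamma$. After a change of $c$, we may assume $\|G(t)\|_2\le e^\gamma$ on $\mathcal I$. By Lemma 2.1,

$$|H(t)|\le\sinh2\gamma=\frac{1-g^2}{2g}\le4\eta<1,\qquad t\in\mathcal I.$$

Since $\kappa\ge4$, the polynomial $|H(\sqrt u)|^2$ is bounded by $(4\eta)^2$ on $[1/4,1]$. The extremal growth property of the Chebyshev polynomial $T_p$ [12] yields

$$|H(\sqrt u)|^2\le(4\eta)^2\,T_p\!\left(\frac{8u-5}{3}\right)\le(4\eta)^2(6u)^p,\qquad u\ge1.$$

Take $R=\max\{1,(4\eta)^{-2/p}/6\}$. For $u\in[1/\kappa,R]$ we have $|H(\sqrt u)|\le1$, and so $|\Theta(u)|\le2|E(\sqrt u)|\le2\sqrt2$. Also $1/R\le24\eta^{2/p}$. Lemma 3.1 now gives $\delta\eta\le48\sqrt2\,\eta^{2/p}p^2/\kappa$. As $\delta\le\eta$,

$$\delta^{2-2/p}\le\delta\eta^{1-2/p}\le68p^2/\kappa,$$

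which proves (3.1). □

**Remark 3.1** By the argument of Rota and Strang [13], a method is monotone in some norm exactly when all products of its iteration matrices, formed with arbitrary admissible matrices $B$, are uniformly bounded. So any method faster than (3.1) has unbounded products of this kind.

For GSOR, Theorem 3.1 gives $1-\nu=O(1/\kappa)$. In energy norms, a third sweep does not change this order unless its parameter is free.

**Theorem 3.2** *If the method (2.4) has $a_1=a_2$ and is monotone in an energy norm, then $1-\nu\le28/(\kappa-1)$.*

*Proof* Assume $\nu<1$ and write $a=a_1=a_2$. Then $g=(1-a)^2<1$, so $0<a<2$ and $d=a(2-a)>0$. Since $\det(I-G)=dfs^2>0$ on $\mathcal I$, we have $f>0$.

Put $w=\sqrt{f/d}$ and $z=a^2w^2s^2$. As $t$ runs over $\mathcal I$, $z$ runs over an interval $[z_0,\kappa z_0]$ with $z_0>0$. By (2.4),

$$G_{11}-G_{22}=-d(1-z),\qquad G_{12}+G_{21}=ds\left((1-a)w^2-1+z\right).$$

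Thus (2.6) becomes

$$\left((1-a)w^2-1+z\right)^2\le a^2w^2(2-z),\qquad z_0\le z\le\kappa z_0.\tag{3.2}$$

Since $\Delta=d^2z_0/a^2$ and $\eta\ge d/2$, Lemma 3.1(a) gives $\delta\le2(2-a)z_0/a$.

If $a\ge1/4$, we use $\kappa z_0\le2$, which follows from (3.2), and obtain $\delta\le28/\kappa$.

If $a<1/4$, then (3.2) implies $\frac34w^2-1\le\frac{\sqrt2}4w$, so $w\le\sqrt2$. Applying (3.2) at both endpoints gives $(\kappa-1)z_0\le2\sqrt2\,aw\le4a$. Hence $\delta\le16/(\kappa-1)$. □

## 4 The construction of monotone methods

We begin with the TMSSOR method, whose parameters can be given in closed form.

**Theorem 4.1** *Let $\kappa>24$, and let $v\in(0,\frac12)$ satisfy $\kappa v^2=12(1-v)$. Define*

$$\xi=\sqrt{\frac9{\kappa^2}+\frac{6v}\kappa}+\frac3\kappa,\qquad\zeta=\xi-\frac6\kappa,\qquad c=\frac{v^2\mu_{max}}3,\qquad\tau=\frac{(1-v)(\xi+\zeta)}c.$$

*Choose $\beta$, $\omega$ and a real $\alpha$ by*

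$$\beta=2-\frac1v,\qquad\omega=\frac{\beta\xi}{1+\xi},\qquad(1-\alpha\omega)(1-\omega+\alpha\omega)=\frac{\omega(2-\omega)}\tau.\tag{4.1}$$

*Then the TMSSOR method is monotone in $\|\cdot\|_c$, and*

$$\nu=\frac{\sqrt{1+v^2/2}}{1+\xi}=1-(2+o(1))\left(\frac3\kappa\right)^{3/4}\quad(\kappa\to\infty).\tag{4.2}$$

*For every admissible $B$, the iterates $z^{(k)}$ and their limit $z^*$ satisfy*

$$\|z^{(k)}-z^*\|_c\le\left(\nu^k+k(1-\nu^2)\nu^{k-1}\right)\|z^{(0)}-z^*\|_c.\tag{4.3}$$

*Proof* We have $\beta<0$ and $\omega<0$. The left side of the last equation in (4.1) is a concave quadratic in $\alpha$ that is positive at $0$ and $1$, while the right side is negative. So there are two real roots, both different from $0$ and $1$.

The definitions give

$$\xi-\zeta=\frac6\kappa=\frac{v^2}{2(1-v)},\qquad\xi\zeta=v(\xi-\zeta),\qquad(1+\xi)(1-\zeta)=1+\frac{v^2}2.$$

By (2.1), $a_1=\xi/(1+\xi)$ and $1/a_2=1/a_1+1-\beta=1/\xi+1/v=1/\zeta$. In the notation of (2.4),

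$$g=\frac{1-\zeta}{1+\xi}\in(0,1),\qquad d=\frac{\xi+\zeta}{1+\xi},\qquad a_1=g_1\xi,\qquad fg_1=(1-v)d,\qquad s=\frac{\sqrt3\,t}v.$$

It follows that

$$\begin{aligned}G_{11}-G_{22}&=-d+fg_1(\xi-\zeta)s^2=-d\left(1-\tfrac32t^2\right),\\G_{12}+G_{21}&=s\left(-vd+fg_1\xi\zeta s^2\right)=-\sqrt3\,d\,t\left(1-\tfrac32t^2\right).\end{aligned}$$

The sum of their squares is $d^2\left(1-\frac{27}4t^4(1-t^2)\right)$. So (2.6) holds on $[0,1]$, and the method is monotone.

Both eigenvalues of $G$ have modulus $\sqrt g$ provided that

$$(1-\sqrt g)^2\le dfs^2=\tfrac14\kappa(1+\xi)d^2t^2\le(1+\sqrt g)^2.$$

Put $S=(1+\xi)(1+\sqrt g)^2$. Then $S\ge4(1+\xi)\sqrt g=4\sqrt{1+v^2/2}\ge4$. At $t^2=1/\kappa$ the middle term equals $\frac14S(1-\sqrt g)^2$, which proves the left inequality on $\mathcal I$. At $t=1$ the right inequality reads $\frac14\kappa(\xi+\zeta)^2\le S$. It holds because $\frac14\kappa(\xi+\zeta)^2=9/\kappa+6v<4$.

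Hence $\nu=\sqrt g$. Since $v\sim\sqrt{12/\kappa}$ and $\xi\sim2(3/\kappa)^{3/4}$, we obtain (4.2).

Finally, (2.6) says that $\|G\|_F^2-2g\le(1-g)^2$. So the off-diagonal entry of a Schur form of $G$ has modulus at most $1-\nu^2$. Taking powers gives (4.3). □

For general $p$ we prescribe $|H|^2$ and recover the sweeps from it. We need the following form of Routh's criterion.

**Lemma 4.1** [7, Ch. XV] *Let $P(s)$ be a real polynomial of degree $p$ with all its zeros in $\operatorname{Re}s<0$. Write $P=P_p+P_{p-1}$, where $P_p$ contains the powers with the parity of $p$. Then there are numbers $k_1,\dots,k_p>0$ and polynomials $P_{p-2},\dots,P_{-1}$ such that*

$$P_{-1}=0,\qquad P_0=P(0),\qquad P_j=k_jsP_{j-1}+P_{j-2}\quad(1\le j\le p).$$

The first two steps of the next proof are the ladder synthesis of [6]. The third turns the ladder into a relaxation method.

**Lemma 4.2** *Let $p\ge2$ and $\gamma>0$. Let $F$ be a real even polynomial of degree $2p$ that is nonnegative on the real line, with $F(0)=1$. Then there are a $p$-sweep method and a weight $c$ such that $g=e^{-2\gamma}$, $|H|^2=\varepsilon^2F$ on the real line, and $E$ has $p$ zeros, all in the open upper half-plane.*

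*Proof* *Step 1.* Define $E=\cosh\gamma\prod(1-t/z_j)$, where the $z_j$ are the zeros of $1+\varepsilon^2F$ in the upper half-plane. Define $H=-\varepsilon\prod(1-t/w_j)$, where the $w_j$ are the zeros of $F$ in the open upper half-plane together with its real zeros at half their multiplicity.

Both sets of zeros are invariant under $z\mapsto-\bar z$. So $E$ and $H$ are real polynomials in $\mathrm it$ of degree $p$. On the real line they satisfy $|H|^2=\varepsilon^2F$ and $|E|^2=1+|H|^2$. Their leading coefficients therefore agree up to sign. Thus one of $E\pm H$ has degree $p$, and the other has smaller degree. By the maximum principle, $|H/E|<1$ at every finite point of the closed lower half-plane, so $E\pm H$ have no zeros there.

Define a real polynomial matrix $\widehat G$ by

$$\widehat G_{11}+\mathrm i\widehat G_{21}=E+H,\qquad\widehat G_{22}-\mathrm i\widehat G_{12}=E-H.$$

Then $\det\widehat G=1$ and $\widehat G(0)=\mathrm{diag}(e^{-\gamma},e^\gamma)$, and $G=e^{-\gamma}\widehat G$ satisfies (2.5).

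*Step 2.* Apply Lemma 4.1, with $s=\mathrm it$, to whichever of $E\pm H$ has degree $p$. The recurrence says that the corresponding column of $\widehat G$ equals the same column of $\widetilde G=L_p\cdots L_1\widehat G(0)$, where the $L_j$ are alternately of the forms

$$\begin{pmatrix}1&-k_jt\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\k_jt&1\end{pmatrix}.$$

Here $L_1$ is lower triangular for the first column and upper triangular for the second. So $L_1$ fixes the other column of $\widehat G(0)$, and the other column of $\widetilde G$ has degree less than $p$.

Since $\widehat G$ and $\widetilde G$ share a column and have determinant 1, their other columns differ by a polynomial multiple of the shared one. The shared column has degree $p$, so this multiple is zero. Hence $G=L_p\cdots L_1\,\mathrm{diag}(g,1)$.

*Step 3.* Let $r$ be the sum of the $k_j$ belonging to upper triangular factors, divided by $1-g$, and let $c=\mu_{max}/r^2$. Put $u_0=g$. Put $u_j=u_{j-1}+k_j/r$ if $L_j$ is upper triangular, and $u_j=u_{j-1}$ otherwise. Then $u_p=1$, so $G$ is the product of the matrices

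$$\mathrm{diag}(u_j,1)^{-1}\,L_j\,\mathrm{diag}(u_{j-1},1).$$

By (2.2), each of them is an $x$-sweep with $a=k_j/(ru_j)$ or a $y$-sweep with $\tau=k_ju_j/(cr)$. □

**Theorem 4.2** *Let $p\ge2$ and $\kappa\ge256^{p-1}$. Then some $p$-sweep method is monotone in an energy norm and satisfies*

$$1-\nu\ge\tfrac1{25}\,p\,\kappa^{-\frac p{2p-2}}.$$

*Proof* Let $N$ be the odd number in $\{p,p+1\}$, and define the polynomial $P$ by $P(\sin\vartheta)=\sin N\vartheta/(N\sin\vartheta)$. Put $F=P^2$ for even $p$ and $F=(1+t^2)P^2$ for odd $p$. Then $F$ is as in Lemma 4.2. Its zeros lie in the closed unit disc, and its leading coefficient is $\ell^2$, where $\ell=2^{N-1}/N$. We claim that

$$F(t)\le\min\{1,\,2/(pt)^2\},\qquad0<t\le1.\tag{4.4}$$

Clearly $F\le2/(Nt)^2$, so it remains to show $F\le1$ when $Nt<\sqrt2$. In that case $\vartheta=\arcsin t$ satisfies $N\vartheta<\pi$, and

$$0<P=\frac1N\Big(1+2\sum_{k=1}^{(N-1)/2}\cos2k\vartheta\Big)\le\frac{1+(N-1)(1-2t^2)}N\le1-t^2.$$

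This proves (4.4).

Let $Z=\kappa^{1/(2p-2)}\ge16$, and apply Lemma 4.2 with

$$\varepsilon=pZ^{-p}=\frac p{Z\sqrt\kappa}\le\frac1{128}.$$

The resulting method is monotone by (4.4) and Lemma 2.1. We must show that $1-\nu\ge\varepsilon/25$.

Put $R=(\ell\varepsilon)^{-1/p}$. Since $2^{p-1}\le p\ell\le2^p$, we have $8\le R\le Z/\sqrt2$. At a zero $z_j$ of $E$, the product of the distances to the $2p$ zeros of $F$ is $R^{2p}$. Hence $R-1\le|z_j|\le R+1$.

The polynomials $F$ and $F+\varepsilon^{-2}$ have the same three leading coefficients, so their zeros have the same sum of squares. Thus $\operatorname{Re}\sum_{j=1}^pz_j^2\le p$, and

$$2(R+1)\sum_j\operatorname{Im}z_j\ge2\sum_j(\operatorname{Im}z_j)^2=\sum_j|z_j|^2-\operatorname{Re}\sum_jz_j^2\ge pR(R-2).$$

Let $\varphi(t)$ be the continuous argument of $E(t)$ with $\varphi(0)=0$. Then $\varphi'(t)=\sum_j\operatorname{Im}z_j/|t-z_j|^2$. So on $[0,1]$,

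$$\frac{0.3\,p}Z\le\frac{16p}{75R}\le\frac{pR(R-2)}{2(R+1)(R+2)^2}\le\varphi'(t)\le\frac p{R-2}\le\frac p6.$$

Let $t\in\mathcal I$. If $t\le6/p$, then $0.3\varepsilon\le\varphi(t)\le1$, and

$$(\operatorname{Re}E)^2=\frac{1+\varepsilon^2F}{1+\tan^2\varphi}\le\frac{1+\varepsilon^2}{1+0.09\varepsilon^2}\le1+0.91\varepsilon^2.$$

If $t>6/p$, then $F\le1/18$ by (4.4), and again $(\operatorname{Re}E)^2\le1+0.91\varepsilon^2$. By Lemma 2.1,

$$\nu\le e^{-\gamma}(\cosh\gamma+0.954\varepsilon)=1-0.046\,\varepsilon e^{-\gamma}\le1-\varepsilon/25.\qquad\square$$

The next corollary shows that cycles of logarithmic length are necessary and sufficient for a monotone method to keep the rate per sweep of (1.2) up to a constant.

**Corollary 4.1** *Let $0<\theta<1$ and $2\le p\le\sqrt\kappa$. A $p$-sweep method that is monotone in some norm and has $1-\nu\ge\theta p/\sqrt\kappa$ must satisfy*

$$p\ge1+\frac{\ln\kappa}{2\ln(136/\theta)}.$$

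*Conversely, for $\kappa\ge256$ and $p=1+\lfloor\log_{256}\kappa\rfloor$, there is such a method with $\theta=1/6400$.*

*Proof* Put $Z=\kappa^{1/(2p-2)}$. Theorem 3.1 gives $Z\le136/\theta$, which is the first assertion. In the second we have $16\le Z\le256$, and Theorem 4.2 applies. □

## 5 The optimal semi-convergence factors

Let $\nu_p(\kappa)$ be the infimum of $\nu$ over all $p$-sweep methods that are monotone in some energy norm. Denote

$$\ell_p=\begin{cases}2^{p-1},&p\text{ even},\\2^{p-1}\cos^p\frac\pi{2p},&p\text{ odd},\end{cases}\qquad\chi_p=\frac{\ell_p^{1/p}}{\sin\frac\pi{2p}}.$$

Two lemmas are needed to find the asymptotics of $\nu_p(\kappa)$.

**Lemma 5.1** *Let $p\ge2$, and let $\Phi$ be a real polynomial of degree at most $p$ with $\Phi(0)=1$ and $0\le\Phi\le1$ on $[0,1]$. Then its coefficient of $u^p$ is at most $\ell_p^2$. Equality holds for such a polynomial $\Phi_p$ that is nonnegative on $[0,\infty)$.*

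*Proof* Let $w_0=1$ for even $p$ and $w_0=\cos(\pi/p)$ for odd $p$. The polynomial

$$\Phi_p(u)=\tfrac12\left[1+T_p\big((1+w_0)u-w_0\big)\right]$$

satisfies the hypotheses and is nonnegative on $[0,\infty)$. Its leading coefficient is $2^{p-2}(1+w_0)^p=\ell_p^2$.

For even $p$, $\Phi_p$ takes the values $1,0,\dots,0,1$ at $p+1$ successive points of $[0,1]$. At these points $\Phi-\Phi_p$ is alternately nonpositive and nonnegative, ending with a nonpositive value. Its divided difference of order $p$, which is its coefficient of $u^p$, is therefore nonpositive.

For odd $p$, there are $p$ such points. The first is $u=0$, where $\Phi_p'(0)=0\ge\Phi'(0)$. So the polynomial $(\Phi-\Phi_p)/u$ has the same pattern of signs at these $p$ points, and its divided difference of order $p-1$ is nonpositive. □

**Lemma 5.2** *Fix $p\ge2$. Consider a sequence of symbols of $p$-sweep methods with $0<g<1$ and $g\to1$. Assume that the polynomials $|H(\sqrt u)|^2/\varepsilon^2$ converge, and let $\ell^2$, with $\ell\ge0$, be the coefficient of $u^p$ in the limit. Then along a subsequence, uniformly for $0<t\le1$,*

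$$\cosh\gamma-\operatorname{Re}E(t)=\left(\tfrac12\chi^2+o(1)\right)\varepsilon^{2/p}t^2,\qquad\text{where }|\chi|\le\frac{\ell^{1/p}}{\sin\frac\pi{2p}}.\tag{5.1}$$

*The bound for $|\chi|$ is an equality if the zeros of every $E$ lie in the upper half-plane.*

*Proof* Put $E_*(w)=E(\varepsilon^{-1/p}w)$. By Lemma 2.1, $|E_*(w)|^2\to1+\ell^2w^{2p}$ locally uniformly for real $w$. The degrees are at most $p$, so a subsequence of the $E_*$ converges to a polynomial

$$E_\infty(w)=1+\mathrm i\chi w-\chi'w^2+\cdots,\qquad|E_\infty(w)|^2=1+\ell^2w^{2p},$$

with real $\chi,\chi'$. Comparing the coefficients of $w^2$ gives $\chi'=\chi^2/2$. Since $\operatorname{Re}E_*$ is even and $w=\varepsilon^{1/p}t\to0$, the expansion in (5.1) follows.

If $\ell=0$, then $E_\infty=1$ and $\chi=0$. Otherwise $E_\infty$ has one zero $z_j$ from each pair $\ell^{-1/p}\exp(\pm\mathrm i(2j-1)\pi/(2p))$, $1\le j\le p$, and $\chi=\sum_j\operatorname{Im}z_j/|z_j|^2$. Hence

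$$|\chi|\le\ell^{1/p}\sum_{j=1}^p\sin\frac{(2j-1)\pi}{2p}=\frac{\ell^{1/p}}{\sin\frac\pi{2p}}.$$

If the zeros of every $E$ lie in the upper half-plane, then so do those of $E_\infty$, by Hurwitz's theorem. In this case $E_\infty$ is a scaled Butterworth polynomial, and equality holds. □

**Theorem 5.1** *Fix $p\ge3$. Put $s_p=\sin\frac\pi{2p}$ for even $p$ and $s_p=\tan\frac\pi{2p}$ for odd $p$. Then*

$$1-\nu_p(\kappa)=(2+o(1))\left(s_p\sqrt\kappa\right)^{-\frac p{p-1}},\qquad\kappa\to\infty.$$

*Proof* Let $\delta_*=(\chi_p^2/\kappa)^{p/(2p-2)}=2(s_p\sqrt\kappa)^{-p/(p-1)}$.

Suppose first that, for some $\theta>1$ and some sequence $\kappa\to\infty$, there are methods monotone in energy norms with $\delta\ge\theta\delta_*$. Since $p\ge3$, we have $\kappa\delta\to\infty$. By Lemma 3.1, $g>0$ eventually and $\eta\le2p^2/(\kappa\delta)\to0$. Thus $g\to1$ and $\varepsilon\sim\eta$.

By Lemma 2.1, the polynomials $|H(\sqrt u)|^2/\varepsilon^2$ take values in $[0,1]$ on $[1/\kappa,1]$, and they equal 1 at $u=0$. A subsequence therefore converges to a polynomial as in Lemma 5.1, so $\ell\le\ell_p$. Along a further subsequence, Lemmas 3.1 and 5.2 give

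$$\delta\eta\le\Delta=2e^{-\gamma}\left(\cosh\gamma-\operatorname{Re}E(\kappa^{-1/2})\right)\le(\chi_p^2+o(1))\,\eta^{2/p}/\kappa.$$

Since $\delta\le\eta$, this implies $\delta^{2-2/p}\le(\chi_p^2+o(1))/\kappa$. So $\delta\le(1+o(1))\delta_*$, which is a contradiction.

For the converse, fix $0<\theta<1$. Apply Lemma 4.2 with $F(t)=\Phi_p(t^2)$ and $\varepsilon=\theta\delta_*$. The resulting methods are monotone, because $F\le1$ on $[0,1]$. Every sequence $\kappa\to\infty$ has a subsequence along which (5.1) holds with $|\chi|=\chi_p$. Along it, $\operatorname{Re}E\to1$ uniformly on $\mathcal I$. Since $\cosh\gamma\le1+\varepsilon^2/2$ and $\chi_p^2\varepsilon^{2/p}/\kappa=\theta^{2/p-2}\varepsilon^2$, we also have

$$\operatorname{Re}E(t)\le1+\tfrac12\varepsilon^2\left(1-\theta^{2/p-2}+o(1)\right),\qquad t\in\mathcal I.$$

So eventually $0<\operatorname{Re}E<1$ on $\mathcal I$. Then $\nu=e^{-\gamma}$ by Lemma 2.1, and $1-\nu\sim\theta\delta_*$. Letting $\theta\to1$ completes the proof. □

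**Corollary 5.1** *Over all real triples $(\alpha,\beta,\omega)$ for which the TMSSOR method is defined and monotone in some energy norm,*

$$\inf\nu=1-(2+o(1))\left(\frac3\kappa\right)^{3/4},\qquad\kappa\to\infty.$$

*The parameters (4.1) are asymptotically optimal.*

*Proof* Combine Theorem 5.1 for $p=3$, where $s_3=1/\sqrt3$, with Theorem 4.1. □

## 6 An example

**Example 6.1** Let $\mu_{min}=1$ and $\mu_{max}=144$. Theorem 4.1 gives $v=\frac14$, $\xi=\frac18$, $\zeta=\frac1{12}$ and $c=3$, and hence

$$\alpha=\tfrac12\pm\sqrt{217},\qquad\beta=-2,\qquad\omega=-\tfrac29.$$

The three sweeps have parameters $a_1=\frac19$, $\tau=\frac5{96}$ and $a_2=\frac1{12}$. For every admissible $B$, the error never increases in the norm $(x^TAx+3y^TQy)^{1/2}$, and $\nu=\sqrt{22/27}\approx0.903$. The unrestricted optimum (1.2) is $11/13\approx0.846$. Notice that $\beta$ and $\omega$ are negative, a range allowed by condition (C1) of [9, Theorem 3.2].

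Table 1 lists values for larger $\kappa$. They are evaluations of the formulas above, not measurements.

**Table 1** Values of $1-\nu$

| $\kappa$ | Monotone with $a_1=a_2$ (bound of Theorem 3.2) | Monotone TMSSOR (4.2) | Unrestricted (1.2) |
|---|---|---|---|
| $10^4$ | $\le2.81\times10^{-3}$ | $4.52\times10^{-3}$ | $1.98\times10^{-2}$ |
| $10^6$ | $\le2.81\times10^{-5}$ | $1.44\times10^{-4}$ | $2.00\times10^{-3}$ |
| $10^8$ | $\le2.81\times10^{-7}$ | $4.56\times10^{-6}$ | $2.00\times10^{-4}$ |

## 7 Conclusion

For symmetric positive definite $A$ and $Q$, the third parameter of the TMSSOR method cannot lower the optimal pseudo-spectral radius. Among methods monotone in an energy norm, however, it raises the best rate from $O(\kappa^{-1})$ to $(2+o(1))(3/\kappa)^{3/4}$. With a fixed number $p$ of sweeps the optimal exponent is $p/(2p-2)$, and no norm independent of $B$ gives a better one.

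The exact constants and Theorem 3.2 are proved for energy norms only. Nonsymmetric $A$, inexact solves and parameters computed from the iterates are not covered.
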